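# A Short Proof of High-Dimensional Consistency for Probabilistic Edge Modulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a linear Bayesian network by backward elimination requires entrywise control of many precision matrices. Hwang et al. [2026] state that their spike-and-slab algorithm, PEM-LBN, succeeds with $n=\Omega(d_M^2\log p)$ samples under sub-Gaussian errors and $n=\Omega(d_M^2p^{2/m})$ under bounded moments. Their proof relies on an imported estimation bound that is false as they state it. We give a short direct proof of the same two probability bounds, using a tangent-line inequality and an exact matrix identity. It covers every local minimizer of the MAP objective. The result falls short of the printed theorem because it uses one additional stability assumption. We derive that assumption from the original ones when the moral graph is a forest or has subexponential growth. Whether it can be removed for all graphs is left open.

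## 1 INTRODUCTION

A linear Bayesian network (LBN) can be learned by repeatedly removing the node with the smallest diagonal precision and reading its parents from the corresponding row [Ghoshal and Honorio, 2018]. Hwang et al. [2023] implement this with the spike-and-slab estimator of Gan et al. [2019]. Hwang et al. [2026], cited below as HLOP, add edge-specific priors. Their Theorem 5.1 asserts exact recovery in high dimensions for suitable hyper-parameters.

The difficulty is an entrywise error bound for a nonconvex, spectrally constrained estimator. HLOP obtain it by changing the rates in Theorem A of Gan et al. [2019]. That route needs a fixed-point construction, a remainder estimate and curvature bounds for the penalty. The lemma it produces has a counterexample (Appendix A).

We instead work with the estimator's own optimality equations. Our contributions are the following.

- **A short proof.** Concavity turns any local MAP solution into a weighted graphical lasso solution, and one matrix identity bounds its error. The only statistical result cited is concentration of a sample covariance entry.
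- **The same rates.** We obtain both probability bounds of Theorem 5.1, with hyper-parameters that meet every condition in HLOP's Appendix C.
- **Uninformative priors.** Under one form of the stability assumption, the bounds also hold for priors that ignore the graph or are wrong about it.

**Limitation.** Assumption 3 below is not in HLOP, and we do not prove their theorem for every model satisfying only their Assumptions 1 and 2. Proposition 3.2 gives classes in which Assumption 3 is automatic. They include both of HLOP's worked examples.

## 2 BACKGROUND

**Notation.** For a matrix $U$, $\|U\|_{\max}$ is the largest absolute entry and $\|U\|_\infty$ is the largest absolute row sum. For symmetric $W$, we have $\|W\|_2\le\|W\|_\infty$, and both $\|UW\|_{\max}$ and $\|WU\|_{\max}$ are at most $\|U\|_{\max}\|W\|_\infty$.

**Linear Bayesian Network.** Let $X=BX+\epsilon$, where $B_{jk}\ne0$ exactly when $k\to j$ in a DAG $G$ on $V=\{1,\dots,p\}$. The errors are independent and centered, with variances $\sigma_j^2>0$. Let $\Sigma$ be the covariance of $X$, and let $\widehat\Sigma=n^{-1}\sum_iX^{(i)}X^{(i)\top}$ be computed from $n$ independent copies.

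Let $H$ consist of the pairs $(j,k)$ that are equal or adjacent in the moral graph. Each row of $H$ has at most $d:=d_M+1\le p$ elements, where $d_M$ is the maximum moral degree.

A set $A\subseteq V$ is *ancestral* if it contains the parents of its members. For such a set,
$$\Omega^A:=(\Sigma_{A,A})^{-1}=(I-B_{A,A})^\top\operatorname{diag}(\sigma_j^{-2})_{j\in A}\,(I-B_{A,A}).$$
Hence $\Omega^A$ vanishes off $H$. If $j$ is a *sink* of $A$, meaning that it has no child in $A$, then
$$\Omega^A_{jk}=-B_{jk}/\sigma_j^2\qquad(k\in A\setminus\{j\}).\tag{1}$$

**Tail Conditions.** Following HLOP's Appendix F, in the sub-Gaussian case $\mathbb Ee^{tX_j}\le\exp(s^2\Sigma_{jj}t^2/2)$ for all $j,t$. In the bounded-moment case $\mathbb EX_j^{4m}\le K\Sigma_{jj}^{2m}$ for all $j$, where $m$ is a positive integer.

**PEM-LBN.** The hyper-parameters are $\nu_1>\nu_0>0$, symmetric $\eta_{jk}\in[0,1]$, $\tau>0$, $T\in(0,1)$ and $B_0>0$. Put $\lambda_i=1/(n\nu_i)$. After multiplication by $2/n$ and removal of constants, the MAP objective on an active set $A$ is
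$$F(\Theta)=\operatorname{tr}(\widehat\Sigma_{A,A}\Theta)-\log\det\Theta+\sum_{j,k\in A}\rho_{jk}(|\Theta_{jk}|).$$
It is minimized over $\mathcal K=\{\Theta\succ0:\|\Theta\|_2\le B_0\}$. Here $\rho_{jj}(t)=2\tau t/n$ and, for $j\ne k$,
$$\rho_{jk}(t)=-\tfrac1n\log\left\{\eta_{jk}\lambda_1e^{-n\lambda_1t}+(1-\eta_{jk})\lambda_0e^{-n\lambda_0t}\right\}.$$
The inclusion probability $P_{jk}(t)$ of an entry of magnitude $t$ satisfies
$$\frac{P_{jk}(t)}{1-P_{jk}(t)}=\frac{\eta_{jk}\lambda_1}{(1-\eta_{jk})\lambda_0}\,e^{n(\lambda_0-\lambda_1)t},\qquad \rho_{jk}'=\lambda_1P_{jk}+\lambda_0(1-P_{jk}).\tag{2}$$
Thus $P_{jk}$ is nondecreasing and $\rho_{jk}$ is concave.

The algorithm starts from $A=V$. It computes a minimizer $\widehat\Omega$ and selects a node $j$ with the smallest $\widehat\Omega_{jj}$. It declares $k\in A\setminus\{j\}$ a parent of $j$ when $P_{jk}(|\widehat\Omega_{jk}|)\ge T$. It then deletes $j$ and repeats until one node remains. The output is $\widehat G$.

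## 3 HIGH-DIMENSIONAL CONSISTENCY

Let $\mathcal A$ be a family of ancestral sets containing $V$. Conditions involving $A$ are imposed on every $A\in\mathcal A$ with $|A|\ge2$, and all constants are positive.

**Assumption 1 (Structural Separation)**

(i) $\Lambda_{\min}(\Sigma)\ge k_1$ and $\max_j\Sigma_{jj}<k_2$.

(ii) If $\Omega^A_{jj}\le\min_k\Omega^A_{kk}+\tau_{\min}$, then $j$ is a sink of $A$ and $A\setminus\{j\}\in\mathcal A$.

(iii) $|B_{jk}|/\sigma_j^2>\theta_{\min}$ for every edge $k\to j$.

**Assumption 2 (Estimation Stability)** $\|\Sigma\|_\infty\le M_1$ and $\|(\Omega^A\otimes\Omega^A)_{S^A,S^A}\|_\infty\le M_2$, where $S^A$ is the support of $\Omega^A$.

These are HLOP's assumptions, with (ii) phrased to cover two readings of their gap condition.

- Their proof, at inequality (8), separates each node of one ordering from all its predecessors. For this reading, take $\mathcal A$ to be the initial segments of that ordering.
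- Their statement separates each node only from its ancestors. If this holds for every ordering, take $\mathcal A$ to be all ancestral sets. Any non-sink of $A$ is an ancestor of a sink, and that sink can be ordered last in $A$.

An ancestors-only gap along a single ordering is insufficient (Appendix A).

**Assumption 3 (Additional Stability)** For some $M_3$, one of the following holds.

(a) For all $A$ and all $Q\succeq0$,
$$\|Q\|_{\max}\le M_3\max_j(Q\Omega^A)_{jj}.$$

(b) For all $A$ and all symmetric $U$ vanishing off $H$,
$$\|U\|_{\max}\le M_3\max_{(j,k)\in H\cap A^2}\left|(\Sigma_{A,A}U\Sigma_{A,A})_{jk}\right|.$$

Assumption 2 already gives $\|Q\|_{\max}\le M_1\|Q\Omega^A\|_{\max}$. Form (a) asks that diagonal entries suffice when $Q\succeq0$. Form (b) is the inverse restricted Hessian bound of Ravikumar et al. [2011]. It is imposed on $H\cap A^2$, which may be larger than $S^A$, because the prior stays fixed while nodes are deleted.

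**Theorem 3.1 (High-dimensional Consistency)** *Suppose Assumptions 1 and 2 and either form of Assumption 3 hold. Run PEM-LBN with Choice I of Appendix B, which satisfies all conditions in HLOP's Appendix C. Then, whichever local minimizers of $F$ on $\mathcal K$ are used:*

- *in the sub-Gaussian case,*
$$\Pr(\widehat G=G)\ge1-4p^2\exp\left(-C_{sub}\frac{n}{(d_M+1)^2}\right);$$
- *in the bounded-moment case,*
$$\Pr(\widehat G=G)\ge1-C_{bm}\,p^2\frac{(d_M+1)^{2m}}{n^m}.$$

*The positive constants $C_{sub}$ and $C_{bm}$ depend only on the constants in the assumptions and tail conditions. Under Assumption 3(a), the same bounds hold with Choice II.*

The proof is in Appendix C.

**Role of $\eta$.** HLOP's conditions on $\eta$ refer to the true support, and Choice I likewise uses the moral graph. Choice II uses only the degree $d$. It permits $\eta_{jk}\equiv1/2$, and any prior whose log-odds are bounded in magnitude by a fixed multiple of $n/d$.

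Row $(j,j)$ of the matrix in Assumption 2 contains the entries $\Omega^A_{jj}\Omega^A_{jk}$ for $(j,k)\in S^A$. Since $\Omega^A_{jj}\ge1/\Sigma_{jj}>1/k_2$, Assumptions 1 and 2 give
$$\|\Omega^A\|_\infty\le M:=k_2M_2,\qquad M_1^{-1}I\preceq\Omega^A\preceq k_1^{-1}I.\tag{3}$$

**Proposition 3.2 (When Assumption 3 is automatic)** *Under Assumptions 1 and 2, Assumption 3(a) holds with either of the following constants.*

*(i) $M_3=2M_1\max_i\sum_ke^{-2a\operatorname{dist}(i,k)}$, where distance is taken in the moral graph and $a>0$ solves $\cosh a=1+1/(2MM_1)$.*

*(ii) $M_3=M_1^2/k_1$, if the moral graph is a forest.*

The constant in (i) is independent of $p$ when the sizes of balls obey a fixed subexponential bound, as in banded graphs and lattices of fixed dimension. Part (ii) places no restriction on degree or growth. For these classes, HLOP's theorem therefore holds under their own assumptions.

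## 4 CONCLUSION

The consistency of PEM-LBN reduces to an entrywise bound for a weighted graphical lasso, and that bound follows from an exact identity. The argument needs neither convexity of the MAP objective nor a series expansion. It remains open whether Assumptions 1 and 2 alone suffice on general graphs of exponential growth.

---

# Supplementary Material

## A EXISTING APPROACHES TO THE CONSISTENCY PROOF

The proofs in Appendices C and D do not depend on this section.

**Borrowed Ideas.** The elimination argument is due to Ghoshal and Honorio [2018], and both papers of Hwang et al. use it. Replacing a concave penalty by its tangent is the local linear approximation of Zou and Li [2008]. The entrywise constraint on the inverse of a graphical lasso solution appears in Banerjee et al. [2008]. Converting such a constraint into an error bound through $\|\Omega\|_\infty$ follows Cai et al. [2011].

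Case (b) of Lemma C.1 is a variant of the analyses of Ravikumar et al. [2011] and Loh and Wainwright [2017], with continuity replacing Brouwer's theorem. Proposition 3.2 uses the exponential weights of Combes and Thomas [1973] and the classical maximum principle for M-matrices. We know of no earlier source for case (a) of Lemma C.1.

**HLOP's Lemma D.1 Fails.** Take standard Gaussian data with $n=p/4$ large, $B_0=2$, and small constants $C_1,C_3$. Take $\lambda_0=2C_4/p$, with $\nu_1$, $\tau$ and the uniform $\eta$ given by the formulas in their Appendix E. The lemma's hypotheses hold with high probability, and it asserts an entrywise error below $1/3$. By (2), every penalty slope is at most $C_3/p$.

Suppose $\widehat\Omega$ had more than $n$ eigenvalues below $2$. The span of the corresponding eigenvectors would contain a unit vector $v\in\ker\widehat\Sigma$. The direction $vv^\top$ would be feasible, and the derivative of $F$ along it would be at most
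$$-v^\top\widehat\Omega^{-1}v+(C_3/p)\|v\|_1^2<-\tfrac12+C_3<0.$$
This contradicts minimality. Hence $\operatorname{tr}\widehat\Omega\ge2(p-n)=3p/2$, and some diagonal entry has error at least $1/2$.

**The Hessian Constant.** The smallness conditions in that lemma have the form used in the fixed-point argument of Ravikumar et al. [2011]. There the relevant constant is the norm of $((\Sigma\otimes\Sigma)_{S,S})^{-1}$, the inverse of a block. Assumption 2 bounds $(\Omega\otimes\Omega)_{S,S}$, a block of the inverse. These matrices differ in general, which motivates Assumption 3(b).

**The Hyper-parameters Must Be Chosen.** The theorem cannot hold for every choice permitted by HLOP's Appendix C. With unit error variances, let $X_2=X_1+\epsilon_2$ and $X_3=X_1+X_2+\epsilon_3$. Then $\Omega^V_{12}=0$, so $\eta_{12}=0$ is permitted, and the edge $1\to2$ is never selected.

**The Gap Condition.** Give $1\to2$ and $1\to3$ the weights $1$ and $1/2$, and take error variances $(1/2,1/2,1/4)$. The precision diagonals on $\{1,2,3\}$, $\{1,2\}$ and $\{1,3\}$ are $(5,2,4)$, $(4,2)$ and $(3,4)$. The ancestors-only gap holds along the ordering $(1,2,3)$. Yet even with exact precision matrices, the algorithm removes node $2$ and then the non-sink $1$.

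## B DETAILED CONDITIONS FOR THEOREM 3.1

### B.1 CONSTANTS

Enlarge $M_3$ so that $M_3\ge M_2$, and set
$$L=16(1+M_1^2M_3),\qquad C=\max\{4M^2L(9+8MM_3),\,4M_3\}.$$
Choose $0<c\le k_1$ so small that
$$4M^2M_3Lc\le1,\qquad M_1M_3Lc\le2,\qquad Cc<\min\{1/k_1,\ d\tau_{\min}/2,\ d\theta_{\min}/3\}.\tag{4}$$
Since $d\ge1$, $c$ can be chosen independently of $n$, $p$ and $d$. Put
$$\delta=c/d,\qquad\lambda=L\delta,\qquad\text{so that }\lambda d=Lc.$$

### B.2 HYPER-PARAMETERS

Both choices use $\lambda_0=\lambda$, $\tau=cn/(2p)$ and $B_0=2/k_1$. In particular, $\rho'_{jj}=c/p\le\delta$.

**Choice I.** Take $\lambda_1=c/(2p)$. On $H$, take $\eta_{jk}=\nu_1^2/(\nu_0^2+\nu_1^2)$, and let $T$ be the value of $P_{jk}(\theta_{\min}/2)$ for this $\eta_{jk}$. Off $H$, take any $\eta_{jk}\ge0$ small enough that $P_{jk}(B_0)\le1/2$.

On $H$, the odds in (2) are at least $\lambda_0/\lambda_1>1$. Hence $T>1/2$, and $\rho'_{jk}\le2\lambda_1\le\delta$ there.

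**Choice II.** Take $\lambda_1=\lambda/2$ and $T/(1-T)=\frac12e^{n\lambda\theta_{\min}/4}$. Take any prior whose log-odds $\ell_{jk}=\log\{\eta_{jk}/(1-\eta_{jk})\}$ satisfy $|\ell_{jk}|\le n\lambda\theta_{\min}/12$. This slab scale differs from HLOP's.

By (2), $P_{jk}(t)\ge T$ exactly when $t\ge\theta_{\min}/2-2\ell_{jk}/(n\lambda)$. This cutoff lies in $[\theta_{\min}/3,\,2\theta_{\min}/3]$.

The proof uses the following consequences, valid for $0\le t\le B_0$.

- **(P1)** $0<\rho'_{jk}(t)\le\lambda$ for all pairs, and $\rho'_{jk}(t)\ge\lambda/2$ off $H$. For Choice I, also $\rho'_{jk}(t)\le\delta$ on $H$.
- **(P2)** For $j\ne k$, $P_{jk}(t)<T$ if $t<\theta_{\min}/3$. On $H$, $P_{jk}(t)\ge T$ if $t>2\theta_{\min}/3$.

**Agreement with HLOP's Appendix C.** In their notation, set $C_1=C_3=c$, $C_2=2c$ and $\epsilon_1=1$. After decreasing $c$ if necessary, their Section C.1 holds and Choice I meets their six conditions:

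- The slab and $\tau$ conditions hold with equality.
- The spike condition holds because $C_4\le c(1+4M_1^2M_2+24cM_1^3M_2^2)<Lc$ and $d\le p$.
- In the prior separation condition, the left side is $1$ and the right side is at least $1$.
- The thresholding conditions say that $P_{jk}(0)<T$ off the support and $P_{jk}(\alpha)>T$ on it. The first is immediate. The second holds because $\alpha\ge\theta_{\min}-4cM_2>\theta_{\min}/2$.
- The spectral condition follows from $1/k_1+4cM_2<2/k_1<\sqrt{2/\lambda}$.

## C PROOF FOR THEOREM 3.1

### C.1 PRELIMINARIES

Fix $A\in\mathcal A$ with $|A|\ge2$. In this subsection, $\Sigma$, $\widehat\Sigma$ and $\Omega$ denote $\Sigma_{A,A}$, $\widehat\Sigma_{A,A}$ and $\Omega^A$. For symmetric positive weights $w$, define
$$F_w(\Theta)=\operatorname{tr}(\widehat\Sigma\Theta)-\log\det\Theta+\sum_{j,k}w_{jk}|\Theta_{jk}|.$$
This function is strictly convex and dominates $(\min_jw_{jj})\operatorname{tr}\Theta-\log\det\Theta$. It therefore has a unique minimizer over $\Theta\succ0$.

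**Lemma C.1** *Suppose Assumptions 1–3 hold and $\|\widehat\Sigma-\Sigma\|_{\max}\le\delta$. Let $0<w_{jk}\le\lambda$ for all pairs, with $w_{jk}\ge\lambda/2$ off $H$. If form (b) of Assumption 3 is used, let also $w_{jk}\le\delta$ on $H$. Then the minimizer $\Theta$ of $F_w$ satisfies*
$$\|\Theta-\Omega\|_{\max}\le C\delta,\qquad\|\Theta-\Omega\|_\infty\le Cc.$$

**Proof.** Put
$$\Delta=\Theta-\Omega,\qquad x=\|\Delta\|_{\max},\qquad R=\Theta^{-1}-\Sigma,\qquad Q=R\Theta R\succeq0.$$
Optimality gives $\Theta^{-1}=\widehat\Sigma+Z$, where $|Z_{jk}|\le w_{jk}$ and $Z_{jk}\Theta_{jk}=w_{jk}|\Theta_{jk}|$. Since $\delta\le\lambda/4$ and $\Delta=\Theta$ off $H$,
$$\|R\|_{\max}\le2\lambda,\qquad R_{jk}\Delta_{jk}\ge\tfrac\lambda4|\Delta_{jk}|\quad\text{off }H.\tag{5}$$
From $\Delta=-\Theta R\Omega=-\Omega R\Theta$ we get $Q\Omega=-R\Delta$, and then $\Omega Q\Omega=\Delta+\Omega R\Omega$. Thus
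$$Q\Omega=-R\Delta,\qquad\Delta=\Omega(Q-R)\Omega.\tag{6}$$

*Case (a).* Let $y_j=\sum_{k:(j,k)\notin H}|\Delta_{jk}|$. Row $j$ of $H$ has at most $d$ elements, so (5) and (6) give
$$(Q\Omega)_{jj}=-\sum_kR_{jk}\Delta_{jk}\le2\lambda dx-\tfrac\lambda4y_j.\tag{7}$$
Assumption 3(a) yields $\|Q\|_{\max}\le2M_3\lambda dx$. By (6), (3) and (4),
$$x\le M^2(2\lambda+2M_3\lambda dx)\le2M^2\lambda+x/2,$$
so $x\le4M^2\lambda\le C\delta$.

Substituting $(Q\Omega)_{jj}\ge-M\|Q\|_{\max}$ into (7) gives $y_j\le8(1+MM_3)dx$. Hence $\|\Delta\|_\infty\le(9+8MM_3)dx\le Cc$.

*Case (b).* Suppose first that $\|R\|_{\max}<\lambda/4$. Then (5) forces $\Delta$ to vanish off $H$, so $\|\Delta\|_\infty\le dx$. By (6),
$$\|Q\|_{\max}=\|R\Delta\Sigma\|_{\max}\le M_1\lambda dx/4,\qquad\Sigma\Delta\Sigma=Q-R.$$
On $H$ we have $|R_{jk}|\le2\delta$. Assumption 3(b) and (4) therefore give
$$x\le M_3(2\delta+M_1\lambda dx/4)\le2M_3\delta+x/2.$$
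Thus $x\le4M_3\delta$, which proves both conclusions. It also gives $\|Q\|_{\max}\le2\delta$, and hence
$$\|R\|_{\max}\le\|Q\|_{\max}+M_1^2x\le(2+4M_1^2M_3)\delta=\lambda/4-2\delta.$$
Consequently $\|R\|_{\max}$ never lies in the interval $(\lambda/4-2\delta,\ \lambda/4)$.

To remove the supposition, let $u\in[0,1]$, replace $\widehat\Sigma$ by $(1-u)\Sigma+u\widehat\Sigma$, and multiply the weights on $H$ by $u$. The hypotheses persist for $u>0$. At $u=0$ the minimizer is $\Omega$, so $R=0$.

These objectives are jointly continuous in $(u,\Theta)$. They all dominate $\mu\operatorname{tr}\Theta-\log\det\Theta$, where $\mu=\min\{k_1,\min_jw_{jj}\}$. Their unique minimizers therefore stay in a compact subset of the positive definite cone and vary continuously with $u$. So $\|R\|_{\max}$ cannot cross the excluded interval, and it is below $\lambda/4$ at $u=1$. ∎

**Proposition C.2 (Ravikumar et al., 2011, Lemmas 1 and 2)** *Let $v=\max_j\Sigma_{jj}$. In the sub-Gaussian case, for $0<\zeta<8(1+4s^2)v$,*
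$$\Pr(|\widehat\Sigma_{jk}-\Sigma_{jk}|>\zeta)\le4\exp\left(-\frac{n\zeta^2}{128(1+4s^2)^2v^2}\right).$$
*In the bounded-moment case, for every $\zeta>0$, this probability is at most $C_m(K+1)v^{2m}/(n^m\zeta^{2m})$, where $C_m$ depends only on $m$.*

### C.2 PROOF OF THEOREM 3.1

We show that $\widehat G=G$ whenever $\|\widehat\Sigma-\Sigma\|_{\max}\le\delta$. Suppose the active set $A$ belongs to $\mathcal A$, as it does initially.

**Estimation.** Let $\widehat\Omega$ be any local minimizer of $F$ on $\mathcal K$, and set $w_{jk}=\rho'_{jk}(|\widehat\Omega_{jk}|)$. A concave function lies below its tangents, so for all $U\succ0$,
$$F(U)-F(\widehat\Omega)\le F_w(U)-F_w(\widehat\Omega).$$
Thus $\widehat\Omega$ is a local minimizer of $F_w$ on the convex set $\mathcal K$, and by convexity a global one on $\mathcal K$.

By (P1), Lemma C.1 applies to the unconstrained minimizer $\Theta$ of $F_w$. It gives $\|\Theta\|_2\le1/k_1+Cc<B_0$. Hence $\Theta\in\mathcal K$, so $\widehat\Omega=\Theta$ and
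$$\|\widehat\Omega-\Omega^A\|_{\max}\le C\delta<\min\{\tau_{\min}/2,\ \theta_{\min}/3\}.$$

**Elimination.** The selected node $j$ therefore satisfies $\Omega^A_{jj}\le\min_k\Omega^A_{kk}+\tau_{\min}$. By Assumption 1(ii), $j$ is a sink and $A\setminus\{j\}\in\mathcal A$.

By (1) and Assumption 1(iii), $|\widehat\Omega_{jk}|>2\theta_{\min}/3$ when $k$ is a parent of $j$, and $|\widehat\Omega_{jk}|<\theta_{\min}/3$ for every other $k\ne j$. All parents of $j$ lie in $A$, and (P2) selects exactly them. Induction on the iterations gives $\widehat G=G$.

**Probability.** Apply Proposition C.2 with $\zeta=\delta=c/(d_M+1)$, which is in range because $\delta\le k_1\le v$. A union bound over the $p^2$ entries gives both assertions, with
$$C_{sub}=\frac{c^2}{128(1+4s^2)^2k_2^2},\qquad C_{bm}=C_m(K+1)(k_2/c)^{2m}.\qquad∎$$

## D ILLUSTRATION OF THE ASSUMPTIONS

We prove Proposition 3.2. Fix $A$ and $Q\succeq0$, and write $\Omega=\Omega^A$. Note that $\|Q\|_{\max}=\max_iQ_{ii}$. Also $\max_j(Q\Omega)_{jj}\ge0$, because $\operatorname{tr}(Q\Omega)\ge0$.

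**Part (i).** Fix $i\in A$. Let $\Phi$ be diagonal with entries $\phi_k=e^{-a\operatorname{dist}(i,k)}$, taken to be zero at infinite distance. For $(j,k)\in H$,
$$\tfrac12(\phi_j^2+\phi_k^2)=(1+h_{jk})\phi_j\phi_k,\qquad h_{jk}=h_{kj}\in\{0,\ \cosh a-1\}.$$
Let $\widetilde\Omega$ have entries $(1+h_{jk})\Omega_{jk}$ on $H$ and zero elsewhere. By (3),
$$\|\widetilde\Omega-\Omega\|_2\le M(\cosh a-1)=1/(2M_1),$$
so $\widetilde\Omega\succeq I/(2M_1)$. Symmetrizing in $j$ and $k$ gives
$$\sum_j\phi_j^2(Q\Omega)_{jj}=\operatorname{tr}(\Phi Q\Phi\,\widetilde\Omega)\ge\frac{\operatorname{tr}(\Phi Q\Phi)}{2M_1}\ge\frac{Q_{ii}}{2M_1}.$$
The left side is at most $\left(\sum_k\phi_k^2\right)\max_j(Q\Omega)_{jj}$, which proves (i).

**Part (ii).** On a forest, we can change the signs of the variables, working outward from each root, so that $\Omega_{jk}\le0$ for all $j\ne k$. Applying the same changes to $Q$ leaves both sides of Assumption 3(a) unchanged.

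A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse [Berman and Plemmons, 1994, Chapter 6]. Hence $z=\Sigma_{A,A}\mathbf 1$ satisfies $k_1\le z_j\le M_1$ and $\Omega z=\mathbf 1$.

Let $t=\max_kQ_{kk}/z_k^2$, attained at $j$. Then $Q_{jk}\le tz_jz_k$ for all $k$, with equality at $k=j$. The sign pattern of $\Omega$ gives
$$(Q\Omega)_{jj}\ge tz_j(\Omega z)_j\ge tk_1.$$
Since $\|Q\|_{\max}\le tM_1^2$, this proves (ii). ∎

The chain and the star in HLOP's Appendix E both have trees as moral graphs, so part (ii) covers them.
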